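# Minimax Regret from Short Offline Trajectories in General Latent Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision logs often contain many users but only a few steps per user. Kausik, Tan and Tewari showed that such logs reveal the subspace spanned by the users' reward parameters, and that this subspace speeds up learning for a new user. We determine how much more the logs can give.

Consider a latent contextual bandit with $M$ arbitrary latent states and a fixed number of actions. Given enough offline trajectories of a fixed length $H\ge2$, the minimax regret over $T$ online rounds is
$$\Theta\Big(\sqrt{T\,M^{1/\lfloor H/2\rfloor}}\Big),$$
and a polynomial-time algorithm attains it. Learning the subspace is therefore worst-case optimal only for $H\le3$. Length $O(\log M)$ already gives the rate $\sqrt{T\log M}$ of a learner who knows the model, although identifying the model can require length $2M-1$. We also find the exchange rate between the length and the number $N$ of trajectories: asymptotically, the usable length is $\min\{H,\log N/\log(T/H)\}$. Finally, if the reward parameters are an unknown Lipschitz function of a $d_K$-dimensional latent state, enough trajectories of length $\tilde O(d_K)$ give regret $\tilde O(\sqrt{d_KT})$.

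## 1 Introduction

A recommender that meets a new user can usually draw on records of many earlier users. Each record is short, and each was produced under its own unobserved state. Latent bandits model this situation (Maillard and Mannor, 2014; Hong et al., 2020). If the $M$ possible reward models are known and there are $A$ actions, regret $O(\sqrt{AT\log M})$ is attainable (Foster and Rakhlin, 2020). In practice, the models must be learned from the records.

Kausik, Tan and Tewari (2024) give an end-to-end method. They split each trajectory in two, estimate the span of the reward parameters from cross moments, and run a linear bandit near that span. However, $M$ latent states can span $M$ dimensions, which leaves regret $\sqrt{MT}$ even with two actions. Parameters on a single curve can span the whole space.

Their de Finetti theorem shows that latent bandits extend far beyond subspace models. What, then, are short trajectories worth in a general latent bandit? Recovering the model is not an option, since a mixture of $M$ components can be unidentifiable from fewer than $2M-1$ observations per user (Rabani et al., 2014; Vandermeulen and Scott, 2019). With enough trajectories and a fixed number of actions, the answer is as follows.

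| Length $H$ | 2 or 3 | 4 or 5 | 6 or 7 | at least $2\lceil\log_2M\rceil$ |
|---|---|---|---|---|
| Minimax regret | $\sqrt T M^{1/2}$ | $\sqrt T M^{1/4}$ | $\sqrt T M^{1/6}$ | $\sqrt{T\log M}$ |

The contributions are these.

- **Offline method:** LIFT estimates the span of the $k$-th tensor powers of the reward parameters from trajectories of length $2k$. It needs no separation or eigengap.
- **Efficient online algorithm:** LIFT-IGW turns this estimate into regret $O(\sqrt{AkTM^{1/k}})$, plus a term that vanishes as $N$ grows. It runs in polynomial time for fixed $k$.
- **Lower bound:** No learner improves the exponent $1/k$ when $H\le2k+1$, even with unlimited offline data.
- **Number against length:** The exponent $1/k$ becomes attainable at $N=(T/H)^{2k+o(1)}$ trajectories and no earlier.
- **Generality:** The method covers continuous, nonlinear latent structure, with a trajectory length governed by metric entropy.

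**Related work.** Three lines of work are closest.

- **Latent and hybrid bandits.** Hong et al. (2020) take the reward models, or approximations to them, as given. Kwon et al. (2022) match higher moments to find a good policy for the same short horizon on which the data were collected. Here the online horizon is far longer than any offline trajectory. Chandak et al. (2026) prove nearly matching offline-to-online bounds for a single linear model.
- **Meta-learning from small tasks.** Kong et al. (2020) use higher moments to cluster separated linear regressions. Aliakbarpour et al. (2024) find the least task size that suffices to learn a shared linear representation for halfspaces.
- **Higher-order moment subspaces.** Diakonikolas and Kane (2020) showed that if the $k$-th tensor powers of a subset of the unit ball lie sufficiently near an $M$-dimensional subspace, the set has an $\epsilon$-cover of size $(2kM/\epsilon)^{O(k^2M^{1/k})}$. The lifted subspace and the quantity $M^{1/k}$ are due to them. Given accurate moments, their cover and a finite-class bandit algorithm would yield our exponent of $M$, with extra logarithms and in time exponential in $M^{1/k}$. The new parts here are the lower bound, the threshold for $N$, the nonlinear extension, and a polynomial-time estimator that builds no cover. Our analysis projects a Hermite tensor onto the lifted subspace, as Li and Liu (2022) do for clustering. Foster and Risteski (2019) earlier obtained fast regression rates from sum-of-squares relaxations.

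## 2 Bandits With General Latent Structure

**Definition 1.** A *latent contextual bandit* has contexts $\mathcal X$, a set $\mathcal A$ of $A\ge2$ actions, and a known feature map $\phi:\mathcal X\times\mathcal A\to\mathbb R^d$ with $\|\phi\|\le1$. Each user has a latent state $\theta$. This state fixes, for every $(x,a)$, a reward distribution on $[-1,1]$ with mean $\phi(x,a)^\top\beta_\theta$. Each reward is a fresh draw from the corresponding distribution. Users are i.i.d., and the unknown law $\mu$ of $\beta_\theta$ is the *population*.

With indicator features, this includes every latent bandit with bounded rewards and finitely many context–action pairs. All parameters lie in $\mathcal B=\{\beta:\sup_{x,a}|\phi(x,a)^\top\beta|\le1\}$.

The offline data are $N$ trajectories $(x_{n,h},a_{n,h},r_{n,h})_{h\le H}$ from independent users. Write $\phi_{n,h}=\phi(x_{n,h},a_{n,h})$. Following Kausik et al., we take the logs to be unconfounded.

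**Assumption 1 (Unconfoundedness and Coverage).** The offline context–action pairs are i.i.d. and independent of the latent states, and $\Sigma:=\mathbb E[\phi_{n,h}\phi_{n,h}^\top]\succeq\lambda I$ for a known $\lambda>0$.

The matrix $\Sigma$ is unknown. The assumption implies $\lambda\le1$ and $\|\beta\|^2\le1/\lambda$ on $\mathcal B$.

Online, a user with parameter $\beta_\star$ arrives. Contexts are i.i.d. from an unknown distribution, which may differ from the offline one. The regret is
$$\mathrm{Reg}_T(\beta_\star)=\mathbb E\sum_{t=1}^T\Big(\max_a\phi(x_t,a)^\top\beta_\star-\phi(x_t,a_t)^\top\beta_\star\Big).$$
We write $\mathrm{Reg}_T(\mu)$ for its average over a fresh user.

**Definition 2.** A population has *order-$k$ rank $M$ with residual $\tau$* if some subspace $U\subseteq(\mathbb R^d)^{\otimes k}$ of dimension at most $M$ satisfies $\mathbb E_\mu\,\mathrm{dist}(\beta^{\otimes k},U)^2\le\tau^{2k}$.

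A population on $M$ points qualifies for every $k$ with $\tau=0$. So does a population on a union of $L$ subspaces of dimension $d_K$, with $M=L\binom{d_K+k-1}{k}$. The subspace structure of Kausik et al. is the case $k=L=1$. Our algorithms are given $k$, $M$ and $\tau$.

**Challenges.** The lifted subspace has dimension $M$, so treating it linearly gains nothing. The gain comes from the fact that few tensor powers lie near it. The corresponding parameters form a nonconvex set that can have exponentially many components, and we know this set only approximately.

**Additional notation.** Norms of vectors and tensors are Euclidean. $P_U$ is the orthogonal projection onto $U$, and $P_U^\perp=I-P_U$. The letters $c,C$ denote positive universal constants. We put $D=kM^{1/k}$, so $D\ge\log M$.

## 3 Estimating Lifted Subspaces Offline

The offline stage returns a *summary*. This is a list of at most $M$ pairs $(o_\ell,W_\ell)$, where $o_\ell\in\mathbb R^d$ and $W_\ell\subseteq(\mathbb R^d)^{\otimes k}$ is a subspace of dimension at most $M$. The *misfit* of a parameter is
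$$\Delta(\beta)=\min\Big\{1,\ \min_\ell\mathrm{dist}\big((\beta-o_\ell)^{\otimes k},W_\ell\big)^{1/k}\Big\}.$$
A single pair suffices until Section 6.

**Algorithm 1: LIFT** (for $H\ge2k$)

1. **Compute** $\hat\Sigma=\frac1{NH}\sum_{n,h}\phi_{n,h}\phi_{n,h}^\top$. If $\hat\Sigma\not\succeq\lambda I/2$, return $(0,\{0\})$.
2. **Set** $z_{n,h}=r_{n,h}\phi_{n,h}$.
3. **Compute** the symmetric part $\hat S$ of $\frac1N\sum_n(z_{n,1}\otimes\dots\otimes z_{n,k})(z_{n,k+1}\otimes\dots\otimes z_{n,2k})^\top$.
4. **Obtain** the span $V$ of the top $\min(M,d^k)$ eigenvectors of $\hat S$.
5. **Return** $(0,(\hat\Sigma^{-1})^{\otimes k}V)$.

For guarantees about individual users, let the *weight* $w(\beta)$ be the largest $w\le1$ for which $w\,\beta^{\otimes k}(\beta^{\otimes k})^\top\preceq\mathbb E_{\beta'\sim\mu}[\beta'^{\otimes k}(\beta'^{\otimes k})^\top]$. It is at least $\mu(\{\beta\})$, and it is positive on the support of $\mu$.

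**Theorem 1 (Offline Misfit).** Suppose $\mu$ has order-$k$ rank $M$ with residual $\tau$, and let
$$\Delta_{\rm off}=\lambda^{-1}\big(\tau+(M/N)^{1/(4k)}\big).$$
The output of LIFT satisfies $\mathbb E\Delta(\beta)^2\le C\Delta_{\rm off}^2$ for a fresh $\beta\sim\mu$. For each fixed $\beta\in\mathcal B$, it satisfies $\mathbb E\Delta(\beta)^2\le Cw(\beta)^{-1/k}\Delta_{\rm off}^2$.

The proof is in Appendix A.

## 4 Offline Moments Sharpen Online Regression

Let $\Phi\in\mathbb R^{n\times d}$ have feature vectors as rows, and let $y\in\mathbb R^n$ be labels. We would like to minimize $\|y-\Phi\beta\|^2+n\Delta(\beta)^2$. Since this is nonconvex, we relax it.

A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2k$ in $(\beta,\zeta)\in\mathbb R^{d+1}$, with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}p^2\ge0$ whenever $\deg p\le k$. For an index $\ell$ and a level $\omega$, consider the semidefinite constraints
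$$\tilde{\mathbb E}\,\big\|P_{W_\ell}^\perp(\beta-o_\ell)^{\otimes k}\big\|^2\le\tilde{\mathbb E}\,\zeta^{2k},\tag{1}$$
$$\tilde{\mathbb E}\big[p^2\,(\omega-\|y-\Phi\beta\|^2-n\zeta^2)\big]\ge0\quad\text{whenever }\deg p\le k-1.\tag{2}$$

The procedure $\mathrm{Fit}(\Phi,y)$ finds the least integer $\omega\in[0,15n]$ at which these are feasible for some $\ell$. It returns $\Phi\,\tilde{\mathbb E}\beta$, clipped to $[-1,1]^n$. If there is no such level, it returns zero.

**Theorem 2 (Regression Risk).** Fix a summary, a design $\Phi$ and $\beta_\star\in\mathcal B$. If the labels $y_i\in[-2,2]$ are independent and $\mathbb Ey=\Phi\beta_\star$, then
$$\mathbb E\|\mathrm{Fit}(\Phi,y)-\Phi\beta_\star\|^2\le C\big(kM^{1/k}+n\Delta(\beta_\star)^2\big).$$

No condition on the design is needed. To predict at a new point, we hide that point among randomly masked observations. Actions are then chosen by inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020), in the epoch form of Simchi-Levi and Xu (2022).

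**Algorithm 2: LIFT-IGW**

The input is a summary and a number $\Delta_{\rm off}>0$. Epoch $m=1,2,\dots$ has $n_m=2^m$ rounds and uses $\gamma_m=\sqrt{A/(D/n_m+\Delta_{\rm off}^2)}$. In the first epoch, set $\hat f_1=0$ and skip steps 1 and 2.

1. **Mask** the previous epoch. Independently replace each reward $r$ by $2r$ or $0$, with equal probabilities. Draw a uniform position $J\le n_{m-1}+1$.
2. **Define** $\hat f_m(x,a)$ by inserting $\phi(x,a)$ with label $0$ at position $J$, running Fit, and reading entry $J$.
3. **Play** as follows at context $x$. Let $\hat a$ maximize $\hat f_m(x,\cdot)$, and put $\hat G_m(a)=\hat f_m(x,\hat a)-\hat f_m(x,a)$. Choose each $a\ne\hat a$ with probability $p_m(a)=1/(A+\gamma_m\hat G_m(a))$, and choose $\hat a$ otherwise.

**Theorem 3 (LIFT-IGW Regret).** For every fixed summary and every $\beta_\star\in\mathcal B$,
$$\mathrm{Reg}_T(\beta_\star)\le C\sqrt{AkTM^{1/k}}+C\sqrt A\,T\Big(\Delta_{\rm off}+\frac{\Delta(\beta_\star)^2}{\Delta_{\rm off}}\Big).\tag{3}$$
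With the summary and the value of $\Delta_{\rm off}$ from Theorem 1,
$$\mathrm{Reg}_T(\mu)\le C\sqrt{AkTM^{1/k}}+\frac{C\sqrt A\,T}{\lambda}\Big(\tau+\Big(\frac MN\Big)^{1/(4k)}\Big).\tag{4}$$
The same bound holds for each $\mathrm{Reg}_T(\beta_\star)$ with its second term multiplied by $w(\beta_\star)^{-1/k}$. These guarantees are attainable with a number of arithmetic operations polynomial in $(d+2)^k,M,A,N,H,T$ and $\log(2/\lambda)$.

Both theorems are proved in Appendix B. For a union of $L$ unknown subspaces of dimension $d_K$, the leading term is $O(\sqrt{ATL^{1/k}(d_K+k)})$, whereas their span can have dimension $Ld_K$.

## 5 Lower Bound

The hard populations are randomly shifted dual BCH codes. Their low-order moments reveal nothing about the shift, and their higher moments are expensive to estimate.

**Theorem 4 (Regret Lower Bound).** Let $k,H,T\ge1$ and $N\ge M\ge2$. There is a family of two-action instances with a common feature map, with $\Sigma\succeq I/M$, and with populations uniform on at most $M$ points, such that every learner has
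$$\mathrm{Reg}_T(\mu)\ge c\min\Big\{T,\ \sqrt{TM^{1/k}},\ \frac T{\sqrt H}\Big(\frac MN\Big)^{1/(4k+4)}\Big\}$$
on some instance. If $H\le2k+1$, the third entry can be omitted. Another such family forces regret $c\min\{T,\sqrt{T\log M}\}$ for all $H$ and $N$.

The proof is in Appendix C. Duplicating an action extends the theorem to every $A\ge2$.

Fix $\lambda\le1/M$. Let $\mathfrak R$ be the minimax value of $\mathrm{Reg}_T(\mu)$ over instances with $A$ actions, at most $M$ latent states and $\Sigma\succeq\lambda I$. Theorems 3 and 4 give the table in the introduction.

**Corollary 1 (Minimax Regret).** Let $T\ge M\ge2$ and $N\ge M(T/\lambda^2)^{2k}$. If $k=\lfloor H/2\rfloor\ge1$, then
$$c\sqrt{TM^{1/k}}\le\mathfrak R\le C\sqrt{AkTM^{1/k}}.\tag{5}$$
If instead $k=\lceil\log_2M\rceil\le H/2$, then $c\sqrt{T\log M}\le\mathfrak R\le C\sqrt{AT\log M}$.

## 6 Trading Number for Length with Local LIFT

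The factor $1/\sqrt H$ in Theorem 4 suggests that longer trajectories can replace more numerous ones. To realize this gain, we group users coarsely and take moments about the centre of each group. The groups need not separate the latent states.

**Algorithm 3: Local LIFT** (for $H\ge2k+1$ and $N\ge M$)

1. **Compute** and test $\hat\Sigma$ as in LIFT.
2. **Divide** each trajectory into $2k+1$ blocks of length $b=\lfloor H/(2k+1)\rfloor$. Let $z_{n,0},\dots,z_{n,2k}$ be the block averages of $r_{n,h}\phi_{n,h}$.
3. **Choose** centres $\bar z_1,\dots,\bar z_M$ among the points $z_{n,0}$, each time taking a point farthest from those already chosen (Gonzalez, 1985). Assign trajectory $n$ to a centre $\ell(n)$ nearest to $z_{n,0}$.
4. **Obtain** $\hat S_\ell$ and $V_\ell$ by steps 3 and 4 of LIFT, summing only over group $\ell$ and using the vectors $z_{n,i}-\bar z_\ell$ for $1\le i\le2k$.
5. **Return** the pairs $(\hat\Sigma^{-1}\bar z_\ell,(\hat\Sigma^{-1})^{\otimes k}V_\ell)$.

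**Theorem 5 (Regret with Local LIFT).** Suppose $\mu$ is supported on at most $M$ points. Run LIFT-IGW on this summary with
$$\Delta_{\rm off}=\frac1\lambda\sqrt{\frac{k\log(2N)}H}\Big(\frac{M^2}N\Big)^{1/(4k)}.$$
Then $\mathrm{Reg}_T(\mu)\le C\big(\sqrt{AkTM^{1/k}}+\sqrt A\,T\Delta_{\rm off}+TM/N\big)$.

**Corollary 2 (Usable Length).** Fix $M,A,\lambda$ as in Section 5, and let $N=\lceil T^\nu\rceil$ with $\nu>1/2$. Let either $H\ge2$ be fixed and $\alpha=0$, or $H=\lceil T^\alpha\rceil$ with $0<\alpha<1$. Suppose $\nu/(1-\alpha)$ exceeds $2$ and is not an even integer. Then (5) holds for all large $T$ with
$$k=\Big\lfloor\frac12\min\Big\{H,\frac\nu{1-\alpha}\Big\}\Big\rfloor.$$

Both results are proved in Appendix D. In particular, no fixed polynomial number of trajectories of length $T^{0.99}$ gives regret $\sqrt T\,\mathrm{polylog}(M)$ for all $M$.

## 7 How General Can the Latent Structure Be?

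Rounding a continuous population to a net does not work directly. A net of radius $\eta$ gives a residual of order $\eta^{1/k}$, and refining the net to compensate cancels the gain from taking a $k$-th root. The remedy is to include low-order Taylor terms around every net point.

**Theorem 6 (Arbitrary Populations).** Let $d\ge2$ and $\eta=(\lambda^3/T)^{(\log_2d)/2}$. Suppose the support of $\mu$ is covered by at most $K$ balls of radius $\eta$ centred in the support, where $K\ge2$. Put $k=\lceil\log_2K\rceil$ and $M=2^{k+1}K$. If $H\ge2k$ and $N\ge M(T/\lambda^2)^{2k}$, then LIFT and LIFT-IGW, with $\tau=2\lambda/\sqrt T$, achieve
$$\mathrm{Reg}_T(\mu)\le C\sqrt{AT\log K}.$$

The proof is in Appendix E. The learner needs the number $K$ but not the cover.

For example, let $\beta_\theta$ be an unknown $\Lambda$-Lipschitz function of $\theta$ in the unit ball of $\mathbb R^{d_K}$. A volume bound gives a cover of size at most $(1+2\Lambda/\eta)^{d_K}$, so
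$$\log K=O\big(d_K[\log(2+\Lambda)+\log d\cdot\log(T/\lambda)]\big).$$
Thus length $\tilde O(d_K)$ gives regret $\tilde O(\sqrt{Ad_KT})$, even when the parameters span $\mathbb R^d$.

## 8 Discussion, Limitations and Further Work

Short trajectories can support optimal learning long before they identify the population. Several gaps remain.

First, the two sides of (5) differ by $\sqrt{Ak}$. The finite-$N$ bounds also differ by factors polynomial in $M$ and $1/\lambda$, so the threshold for $N$ is sharp only in its exponent.

Second, we assume i.i.d. online contexts and finitely many actions, which the optimistic algorithms of Kausik et al. do not need. An efficient algorithm for adversarial contexts is open.

Third, the lower bound uses binary rewards. We do not claim it under independent additive noise, where powers of a single reward can reveal higher moments.

Finally, the semidefinite programs have quasi-polynomial size when $k$ is logarithmic, and we have not tested them empirically.

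## Appendix A: Proofs for LIFT

**Lemma 1.** Let $S\succeq0$, let $\hat S$ be symmetric, and let $V$ be the span of the top $\min(M,d^k)$ eigenvectors of $\hat S$. If $\dim U\le M$, then
$$\mathrm{tr}(SP_V^\perp)\le\mathrm{tr}(SP_U^\perp)+\sqrt{2M}\,\|\hat S-S\|_F.$$

*Proof.* Enlarge $U$ so that $\dim U=\dim V$. Then $\langle\hat S,P_U-P_V\rangle\le0$. Hence $\langle S,P_U-P_V\rangle\le\|S-\hat S\|_F\|P_U-P_V\|_F$, and the last factor is at most $\sqrt{2M}$. ∎

**Lemma 2.** Let $\beta\in\mathcal B$ and $e_\beta=\|(\hat\Sigma-\Sigma)\beta\|$. Then $e_\beta\le2$ and $\mathbb Ee_\beta^2\le1/(NH)$. The event $\hat\Sigma\succeq\lambda I/2$ fails with probability at most $4/(\lambda^2NH)$. On this event, any summary containing $(\hat\Sigma^{-1}\bar z,(\hat\Sigma^{-1})^{\otimes k}V)$ satisfies
$$\Delta(\beta)^2\le\frac C{\lambda^2}\Big[\mathrm{dist}\big((\Sigma\beta-\bar z)^{\otimes k},V\big)^{2/k}+e_\beta^{2/k}\big(\|\Sigma\beta-\bar z\|+e_\beta\big)^{2-2/k}\Big].$$

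*Proof.* Both $\hat\Sigma\beta$ and $\hat\Sigma$ are averages of $NH$ i.i.d. terms of Euclidean (respectively Frobenius) norm at most one. This gives the bounds on $e_\beta$ and, by Markov's inequality, the failure probability.

For the last claim, write $(\beta-\hat\Sigma^{-1}\bar z)^{\otimes k}=(\hat\Sigma^{-1})^{\otimes k}(\hat\Sigma\beta-\bar z)^{\otimes k}$. The operator has norm at most $(2/\lambda)^k$. Replace $\hat\Sigma\beta$ by $\Sigma\beta$ using
$$\|u^{\otimes k}-u'^{\otimes k}\|\le k\|u-u'\|\max(\|u\|,\|u'\|)^{k-1},$$
and raise the result to the power $2/k$. ∎

**Proof of Theorem 1.** Given the latent state of user $n$, the vectors $z_{n,h}$ are independent, have mean $\Sigma\beta_n$, and have norm at most one. Therefore
$$S:=\mathbb E\hat S=\mathbb E_\mu\big[(\Sigma\beta)^{\otimes k}((\Sigma\beta)^{\otimes k})^\top\big],\qquad\mathbb E\|\hat S-S\|_F^2\le1/N.$$
Apply Lemma 1 to $\Sigma^{\otimes k}U$, with $U$ from Definition 2. Since $\Sigma$ is a contraction,
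$$\mathbb E\,\mathrm{tr}(SP_V^\perp)\le\tau^{2k}+\sqrt{2M/N}.$$
The quantity $\mathrm{dist}((\Sigma\beta)^{\otimes k},V)^2$ has $\mu$-average $\mathrm{tr}(SP_V^\perp)$. For fixed $\beta$, it is at most $\mathrm{tr}(SP_V^\perp)/w(\beta)$.

Now apply Lemma 2 with $\bar z=0$, use $\|\Sigma\beta\|\le1$, and apply Jensen's inequality. The first term gives the claimed bounds. The second term and the failure event together contribute at most $C\lambda^{-2}N^{-1/k}\le C\Delta_{\rm off}^2$. ∎

## Appendix B: Proofs for LIFT-IGW

### B.1 Sum-of-squares facts

Write $p\le_{\rm s}p'$ if $p'-p$ is a sum of squares of polynomials. Pseudo-expectations preserve this order in degree at most $2k$. We use four standard facts.

- **(a)** If $0\le_{\rm s}p$ and $0\le_{\rm s}p'$, then $p^k+p'^k\le_{\rm s}(p+p')^k$, by the binomial theorem. In particular, $k$-th powers preserve the order among sums of squares.
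- **(b)** For a constant vector $a$ and a vector $p$ of polynomials, $\langle a,p\rangle^2\le_{\rm s}\|a\|^2\|p\|^2$.
- **(c)** A nonnegative homogeneous polynomial in two variables is a sum of squares. Hence $(p+p')^{2j}\le_{\rm s}2^{2j-1}(p^{2j}+p'^{2j})$.
- **(d)** If $\deg p\le k$, then $(\tilde{\mathbb E}p)^2\le\tilde{\mathbb E}p^2$. If $q$ is a quadratic sum of squares, then $(\tilde{\mathbb E}q)^k\le\tilde{\mathbb E}q^k$.

The last claim follows by taking $a=\tilde{\mathbb E}q$ in the identity
$$q^k-ka^{k-1}q+(k-1)a^k=(q-a)^2\sum_{j=0}^{k-2}(j+1)a^jq^{k-2-j}.$$

### B.2 A certificate that noise cannot be fitted

**Lemma 3.** Let $X\in\mathbb R^{n\times d}$, let $W\subseteq(\mathbb R^d)^{\otimes k}$ have dimension at most $M$, and let $g\sim\mathcal N(0,I_n)$. There is a random variable $Z\ge0$ with $\mathbb EZ\le(16k)^kM$ such that, as polynomials in $u\in\mathbb R^d$,
$$\langle g,Xu\rangle^{2k}\le_{\rm s}Z\Big(\|Xu\|^{2k}+\|X\|_F^{2k}\,\|P_W^\perp u^{\otimes k}\|^2\Big).$$

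*Proof.* We may assume $X\ne0$.

**Passing to a Hermite polynomial.** The roots $\rho_i$ of the monic probabilists' Hermite polynomial of degree $k$ are symmetric about zero and satisfy $\rho_i^2\le4k$. Thus $\psi(s,\sigma^2)=\prod_i(s-\rho_i\sigma)$ is a polynomial in $s$ and $\sigma^2$, and $\psi^2=\prod_i(s^2-\rho_i^2\sigma^2)$. If $s^2\ge8k\sigma^2$, every factor is at least $s^2/2$. Consequently the form
$$2^k\psi^2+(8k\sigma^2)^k-s^{2k}$$
is nonnegative everywhere.

By (c), this form equals $\sum_j(p_j+\sigma p_j')^2$ for polynomials $p_j,p_j'$ in $(s,\sigma^2)$. Averaging over $\pm\sigma$ rewrites it as $\sum_j(p_j^2+\sigma^2p_j'^2)$. Substituting $s=\langle g,Xu\rangle$ and $\sigma^2=\|Xu\|^2$ gives
$$\langle g,Xu\rangle^{2k}\le_{\rm s}2^k\psi(\langle g,Xu\rangle,\|Xu\|^2)^2+(8k)^k\|Xu\|^{2k}.\tag{6}$$

**Projecting the Hermite tensor.** Let $\mathcal H$ be the symmetric tensor with $\langle\mathcal H,v^{\otimes k}\rangle=\psi(\langle g,v\rangle,\|v\|^2)$ for all $v\in\mathbb R^n$. Hermite orthogonality states that
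$$\mathbb E\,\langle\mathcal H,v^{\otimes k}\rangle\langle\mathcal H,v'^{\otimes k}\rangle=k!\,\langle v,v'\rangle^k.$$
Tensor powers span the symmetric tensors, so $\mathbb E\mathcal H\mathcal H^\top\preceq k!\,I$.

Let $\Pi$ be the orthogonal projection onto $X^{\otimes k}W$. Put $\mathcal H_1=\Pi\mathcal H$ and $\mathcal H_2=(X^{\otimes k})^\top(I-\Pi)\mathcal H$. Then
$$\mathbb E\|\mathcal H_1\|^2\le k!\,M,\qquad\mathbb E\|\mathcal H_2\|^2\le k!\,\|X\|_F^{2k}.$$
Since $(I-\Pi)X^{\otimes k}$ vanishes on $W$,
$$\psi(\langle g,Xu\rangle,\|Xu\|^2)=\langle\mathcal H_1,(Xu)^{\otimes k}\rangle+\langle\mathcal H_2,P_W^\perp u^{\otimes k}\rangle.$$
Insert this in (6) and apply (c) and (b). The claim holds with
$$Z=2^{k+1}\big(\|\mathcal H_1\|^2+\|\mathcal H_2\|^2/\|X\|_F^{2k}\big)+(8k)^k.\qquad∎$$

### B.3 Proof of Theorem 2

Write $\Delta=\Delta(\beta_\star)$. If $\Delta=1$, clipping bounds the error by $4n$, so assume $\Delta<1$. Let $\xi=y-\Phi\beta_\star\in[-3,3]^n$, and define the polynomials
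$$v=\Phi(\beta-\beta_\star),\qquad q=1+\|v\|^2+n\zeta^2.$$

**A seminorm for the noise.** For $a\in\mathbb R^n$, set
$$|a|_\ell=\sup\Big(\tilde{\mathbb E}\langle a,v\rangle^{2k}\big/\tilde{\mathbb E}q^k\Big)^{1/(2k)},$$
where the supremum is over pseudo-expectations satisfying (1). This definition does not involve the labels.

The function $a\mapsto\tilde{\mathbb E}\langle a,v\rangle^{2k}$ is nonnegative and homogeneous of degree $2k$. It is convex, because its second directional derivatives are pseudo-expectations of squares. Its $2k$-th root is therefore a seminorm, and so is $|\cdot|_\ell$. Facts (a) and (b) give $|a|_\ell\le\|a\|$.

**Gaussian noise.** Choose a unit vector $e$ whose span contains $\Phi(\beta_\star-o_\ell)$. Apply Lemma 3 with $X=(I-ee^\top)\Phi$, $W=W_\ell$ and $u=\beta-o_\ell$. Then $\|X\|_F^2\le n$ and $Xu=(I-ee^\top)v$, so
$$\langle g,v\rangle=\langle g,Xu\rangle+\langle g,e\rangle\langle e,v\rangle.$$
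By (1) and facts (a)–(c),
$$\tilde{\mathbb E}\langle g,v\rangle^{2k}\le4^k\big(Z+\langle g,e\rangle^{2k}\big)\,\tilde{\mathbb E}\big[\|v\|^{2k}+n^k\zeta^{2k}\big]\le4^k\big(Z+\langle g,e\rangle^{2k}\big)\,\tilde{\mathbb E}q^k.$$
As $\mathbb E\langle g,e\rangle^{2k}\le k^k$, we obtain $\mathbb E|g|_\ell\le C\sqrt D$. Each seminorm is 1-Lipschitz, and there are at most $M$ of them. Gaussian concentration and a union bound give
$$\mathbb E\max_\ell|g|_\ell^2\le C(D+\log2M)\le CD.$$

**Bounded noise.** Given $\xi$, draw independent signs with means $\xi_i/3$, and multiply them by independent half-normal variables. The resulting vector $g$ is standard Gaussian, and $\mathbb E[g\mid\xi]=\sqrt{2/\pi}\,\xi/3$. By Jensen's inequality,
$$\mathbb E\max_\ell|\xi|_\ell^2\le CD.\tag{7}$$

**Using feasibility.** Evaluation at $(\beta_\star,\Delta)$ satisfies (1) for some $\ell$. It satisfies (2) whenever $\omega\ge\|\xi\|^2+n\Delta^2$, a threshold of at most $10n$. Hence Fit finds a feasible triple $(\ell,\omega,\tilde{\mathbb E})$ with
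$$\omega\le\|\xi\|^2+2n\Delta^2+4.\tag{8}$$

Put $s=\langle\xi,v\rangle$, $\varrho=2n\Delta^2+5$ and $F=\varrho+2s-q$. By (8), $F$ exceeds the quadratic in (2) by a nonnegative constant. So $\tilde{\mathbb E}[p^2F]\ge0$ whenever $\deg p\le k-1$.

Every term in the binomial expansion of $(q+F)^k$ is a sum of squares, or $F$ times a sum of squares. Therefore $Q:=\tilde{\mathbb E}q^k\le\tilde{\mathbb E}(\varrho+2s)^k$. By (d) and (c),
$$Q^2\le\tilde{\mathbb E}(\varrho+2s)^{2k}\le2^{2k-1}\big(\varrho^{2k}+4^k|\xi|_\ell^{2k}Q\big).$$
It follows that $Q^{1/k}\le\max\{2\varrho,16|\xi|_\ell^2\}$. Finally, (d) gives $\|\tilde{\mathbb E}v\|^2\le\tilde{\mathbb E}q\le Q^{1/k}$. Clipping cannot increase the error, so (7) completes the proof. ∎

### B.4 Proof of Theorem 3

Write $f(x,a)=\phi(x,a)^\top\beta_\star$ and $\Delta=\Delta(\beta_\star)$. Let $x$ be an independent fresh context, which we suppress from the notation. For $m\ge2$, put
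$$\mathcal E_m=\sum_ap_{m-1}(a)\big(\hat f_m(a)-f(a)\big)^2.$$

**Prediction error.** Condition on the policy of epoch $m-1$, and let $n=n_{m-1}$. Imagine running Fit on $n+1$ i.i.d. observations from that policy, all masked as in step 1. Masking preserves the conditional means and keeps the labels in $[-2,2]$. By Theorem 2, the expected squared error at a uniform position $J$ is at most $C(D/n+\Delta^2)$.

The mask at $J$ is zero with probability $1/2$. Conditioned on that event, the experiment is exactly the computation of $\hat f_m$ at a fresh context–action pair. Conditioning at most doubles the expectation, so
$$\mathbb E\mathcal E_m\le C(D/n_{m-1}+\Delta^2).\tag{9}$$

**Comparing gaps.** The next two steps adapt the argument of Simchi-Levi and Xu (2022) to expectations. Let $G(a)=\max_{a'}f(a')-f(a)$. Let $b_m\ge0$ be the least number such that, for all actions,
$$G\le2\hat G_m+b_m\qquad\text{and}\qquad\hat G_m\le2G+b_m.$$
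Then $b_1\le2$. Every action satisfies $1/p_{m-1}(a)\le A+\gamma_{m-1}\hat G_{m-1}(a)$. By the AM–GM inequality,
$$|\hat f_m(a)-f(a)|\le\sqrt{\mathcal E_m\big(A+\gamma_{m-1}\hat G_{m-1}(a)\big)}\le\frac{G(a)}{16}+z_m,$$
where $z_m=b_{m-1}/32+A/\gamma_{m-1}+8\gamma_{m-1}\mathcal E_m$.

Applying this at $a$ and at an optimal action gives $\frac{15}{16}G(a)\le\hat G_m(a)+2z_m$. Applying it at $a$ and at $\hat a$ gives $\hat G_m(a)\le\frac{17}{16}G(a)+2z_m$. Hence
$$b_m\le3z_m\le b_{m-1}/8+3A/\gamma_{m-1}+24\gamma_{m-1}\mathcal E_m.\tag{10}$$

**Summing.** Since $\sum_ap_m(a)\hat G_m(a)\le A/\gamma_m$, a round in epoch $m$ has expected regret at most $2A/\gamma_m+\mathbb Eb_m$. Multiply (10) by $n_m=2n_{m-1}$, sum over the epochs that begin by time $T$, and absorb the $b_{m-1}$ terms on the left. With (9), this gives
$$\mathrm{Reg}_T(\beta_\star)\le C+C\sqrt A\sum_mn_m\Big(\sqrt{D/n_m}+\Delta_{\rm off}+\Delta^2/\Delta_{\rm off}\Big).$$
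The lengths grow geometrically and are at most $2T$, which proves (3). Averaging (3) using Theorem 1 proves (4) and its individual version.

**Running time.** Each program has at most $(d+2)^{2k}$ variables. The proof of Theorem 2 used only feasibility and (8), so the least level need not be found exactly.

Suppose $\Delta<1$ and $\omega\ge\|\xi\|^2+2n\Delta^2+3$. For the appropriate $\ell$, the point $(\beta_\star,\Delta+n^{-1/2})$ satisfies the pointwise inequalities behind (1) and (2) with slacks $n^{-k}$ and $1$. Also $\|\beta_\star\|$ and the norms of our centres are at most $2/\lambda$. Thus every distribution on a small cube around this point is feasible.

The moment vectors of these distributions lie in an explicit ball and contain a smaller ball. The logarithms of both radii are polynomially bounded in absolute value. So the ellipsoid method finds a feasible point at every such level within a polynomial number of steps. Running it for that long on each pair $(\ell,\omega)$, in increasing order of $\omega$, ensures (8). ∎

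## Appendix C: Lower Bounds

### C.1 Setup

Take $d$ contexts, drawn uniformly both offline and online. The actions are $\pm1$ and are logged uniformly. Let $\phi(x,a)$ be $a$ times the $x$-th standard basis vector, so $\Sigma=I/d$. Rewards take values $\pm1$.

Fix a map $\kappa:\mathcal X\to\mathbb F_2^m$ with $2^m\le M$, and an amplitude $\varepsilon\le\frac14\min\{1,\sqrt{d/T}\}$. Instances are indexed by $s\in\{\pm1\}^d$. In instance $s$, the latent state $\theta$ is uniform on $\mathbb F_2^m$, and
$$\beta_\theta(x)=\varepsilon\,s(x)(-1)^{\langle\theta,\kappa(x)\rangle}.$$
Let $P_s$ be the law of one offline trajectory, and let $\bar P$ be its average over $s$.

**Lemma 4.** If $\mathrm{TV}(P_s^{\otimes N},\bar P^{\otimes N})\le1/8$ for all $s$, then every learner has $\mathrm{Reg}_T(\mu)\ge2\varepsilon T/5$ on some instance.

*Proof.* Draw $s$ uniformly, and first give the learner data from $\bar P^{\otimes N}$. The sign vector $\beta_\star/\varepsilon$ is then uniform and independent of these data. Flipping its coordinate $x$ changes the law of the history by KL divergence at most
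$$\frac Td\,\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le\frac{3T\varepsilon^2}d\le\frac3{16}.$$
By Pinsker's inequality, the total variation distance is less than $1/3$. So in each round the learner picks the wrong action with probability at least $1/3$. With the true offline data, this probability is at least $1/3-1/8>1/5$. Each wrong action costs $2\varepsilon$. ∎

For the logarithmic bound, take $d=m=\lfloor\log_2M\rfloor$ and let $\kappa$ list a basis. All the laws $P_s$ coincide, so Lemma 4 gives $c\min\{T,\sqrt{T\log M}\}$. This also proves the main bound when $M<2^{k+1}$, since then $M^{1/k}\le4$.

### C.2 Hiding the population in a code

Now let $d\ge2$ be the largest power of two with $2d^k\le M$. Then $d^k>M/2^{k+1}$ and $d\ge M^{1/k}/4$. Identify $\mathcal X$ with the field $\mathbb F_d$. We use the BCH construction of limited independence (Alon et al., 1986):
$$\kappa(x)=(1,x,x^3,\dots,x^{2k-1})\in\mathbb F_2\times\mathbb F_d^k\cong\mathbb F_2^m.$$

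No nonempty set of at most $2k+1$ contexts has $\kappa$-sum zero. Indeed, the first coordinate would force the set to have even size, hence size at most $2k$. By squaring, all its power sums of orders $0,\dots,2k$ would vanish. This contradicts the invertibility of a Vandermonde matrix.

### C.3 Bounding the information in the logs

Put $y_h=a_hr_h$. Given the contexts and actions of a trajectory, the density of $y$ relative to uniform signs is
$$p_s(y)=\mathbb E_\theta\prod_h\big(1+y_h\beta_\theta(x_h)\big)=\sum_{I\subseteq[H]:\ \sum_{h\in I}\kappa(x_h)=0}\varepsilon^{|I|}\prod_{h\in I}y_hs(x_h).$$
Its average $\bar p$ over $s$ keeps exactly those sets $I$ in which every context occurs an even number of times. Call the other sets in the sum *revealing*.

In a revealing set, the contexts of odd multiplicity form a nonempty set with $\kappa$-sum zero. There are therefore at least $2k+2$ of them. If $H\le2k+1$, no set is revealing and $P_s=\bar P$. Lemma 4, with the largest permitted $\varepsilon$, proves the theorem in this case.

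For general $H$, take
$$\varepsilon=\tfrac14\min\big\{1,\ \sqrt{d/T},\ H^{-1/2}(M/N)^{1/(4k+4)}\big\}.$$
Then $H\varepsilon^2\le1/16$. Jensen's inequality applied to the logarithm gives $\bar p\ge(1-\varepsilon^2)^{H/2}\ge1/2$. By Parseval's identity,
$$\chi^2(P_s\|\bar P)\le2\sum_I\varepsilon^{2|I|}\,\mathbb P(I\text{ is revealing}).$$

A revealing set of size $j$ contains $k$ positions with distinct contexts. Fix such positions, and condition on the contexts elsewhere. At most one $k$-element set of contexts completes the sum to zero, since the symmetric difference of two such sets would contradict C.2. Hence $\mathbb P(I\text{ is revealing})\le\binom jk k!\,d^{-k}$, and
$$\chi^2(P_s\|\bar P)\le\frac2{d^k}\sum_{j\ge2k+2}\frac{(H\varepsilon^2)^j}{(j-k)!}\le\frac{(H\varepsilon^2)^{2k+2}}{d^k}\le\frac{128^{-(k+1)}}N.$$
KL divergence is at most $\chi^2$ and adds over trajectories. Pinsker's inequality now verifies the hypothesis of Lemma 4, and Theorem 4 follows. ∎

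## Appendix D: Proofs for Local LIFT

### D.1 Proof of Theorem 5

**The groups are small.** Let $\rho=\max_n\|z_{n,0}-\Sigma\beta_n\|$. Given the latent states, each of these norms has mean at most $b^{-1/2}$, and it changes by at most $2/b$ when one observation changes. McDiarmid's inequality and a union bound give $\mathbb E\rho^2\le C\log(2N)/b$.

Every $z_{n,0}$ is within $2\rho$ of its centre. Otherwise the farthest-point rule would exhibit $M+1$ points at pairwise distances above $2\rho$. This is impossible, because two of them share a parameter. Thus $\|\Sigma\beta_n-\bar z_{\ell(n)}\|\le3\rho$.

**The local moments are accurate.** Condition on the latent states and the zeroth blocks. Put $\sigma^2=9\rho^2+1/b$, and let $N_\ell$ be the size of group $\ell$. The vectors $z_{n,i}-\bar z_{\ell(n)}$ with $i\ge1$ are now independent, with mean squared norm at most $\sigma^2$. Hence $\hat S_\ell$ has conditional mean
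$$S_\ell=\frac1N\sum_{n:\ell(n)=\ell}(\Sigma\beta_n-\bar z_\ell)^{\otimes k}\big((\Sigma\beta_n-\bar z_\ell)^{\otimes k}\big)^\top,$$
which has rank at most $M$. Its conditional mean squared Frobenius error is at most $N_\ell\sigma^{4k}/N^2$.

Let $\delta_n=\mathrm{dist}((\Sigma\beta_n-\bar z_{\ell(n)})^{\otimes k},V_{\ell(n)})$ and $Y=\frac1N\sum_n\delta_n^2$. By Lemma 1 and $\sum_\ell\sqrt{N_\ell}\le\sqrt{MN}$, the conditional mean of $Y$ is at most $\sigma^{2k}\sqrt{2M^2/N}$. By Jensen's inequality,
$$\mathbb EY^{1/k}\le C\,\frac{\log(2N)}b\Big(\frac{M^2}N\Big)^{1/(2k)}.\tag{11}$$

**Passing to a new user.** Call an atom $\beta$ *frequent* if it occurs in at least $N\mu(\{\beta\})/2$ trajectories. By a Chernoff bound, a new user's parameter is not frequent with probability at most
$$\sum_\beta\mu(\{\beta\})e^{-N\mu(\{\beta\})/8}\le3M/N.$$
This event contributes at most $6TM/N$ to the regret.

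For each frequent $\beta$, choose a trajectory $n(\beta)$ with that parameter and the smallest $\delta_n$. Summing over frequent atoms gives $\sum\mu(\{\beta\})\delta_{n(\beta)}^2\le2Y$. By Jensen's inequality, $\sum\mu(\{\beta\})\delta_{n(\beta)}^{2/k}\le(2Y)^{1/k}$.

Apply Lemma 2 to the group of $n(\beta)$. Its first term is controlled by (11). For its second term, Hölder's inequality gives
$$\mathbb E\big[e_\beta^{2/k}(3\rho+e_\beta)^{2-2/k}\big]\le CN^{-1/k}\log(2N)/b.$$
Adding the failure probability $4/(\lambda^2NH)$ and using $b\ge H/(6k)$, we get
$$\mathbb E\big[\Delta(\beta_\star)^2\,\mathbf 1\{\beta_\star\text{ is frequent}\}\big]\le C\Delta_{\rm off}^2.$$
Applying (3) on this event completes the proof. ∎

### D.2 Proof of Corollary 2

For large $T$, the integer $k$ is constant, $H\ge2k$, and $2k<\nu/(1-\alpha)$. Hence $TH^{-1/2}N^{-1/(4k)}\sqrt{\log N}=o(\sqrt T)$. Also $T/N=o(\sqrt T)$. The upper bound follows from (4) when $H$ is fixed, and from Theorem 5 otherwise.

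By the definition of $k$, either $H\le2k+1$ or $\nu/(1-\alpha)<2k+2$. In the first case, the third entry in Theorem 4 is omitted. In the second case, it grows faster than $\sqrt T$. Either way the lower bound follows. ∎

## Appendix E: Proof for Arbitrary Populations

Let $p=\log_2d\ge1$ and $J=\lceil k/p\rceil$. Let $U$ be spanned by the symmetrizations of $\beta_0^{\otimes(k-i)}\otimes Y$, where $\beta_0$ is a centre of the cover, $0\le i<J$, and $Y\in(\mathbb R^d)^{\otimes i}$. Then
$$\dim U\le K\sum_{i<J}d^i\le2Kd^{k/p}=M.$$

Write a point of the support as $\beta=\beta_0+u$ with $\|u\|\le\eta\le1$. In the expansion of $\beta^{\otimes k}$, the homogeneous parts of degree below $J$ in $u$ belong to $U$. Therefore
$$\mathrm{dist}(\beta^{\otimes k},U)\le\sum_{i\ge J}\binom ki\lambda^{-(k-i)/2}\eta^i\le\big(2\lambda^{-1/2}\eta^{1/p}\big)^k=\big(2\lambda/\sqrt T\big)^k.$$
So $\mu$ has order-$k$ rank $M$ with residual $2\lambda/\sqrt T$. Moreover $M^{1/k}\le8$ and $(M/N)^{1/(4k)}\le\lambda/\sqrt T$. Substituting in (4) gives $\mathrm{Reg}_T(\mu)\le C\sqrt{AkT}$, which proves Theorem 6. ∎
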